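# Single-Network Finite-Sample Inference by Sorting and Counting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao and Li (2026) construct confidence sets for strategic network formation models that are valid in finite samples when only one network is observed. We give a shorter, combinatorial proof of their main coverage theorem, in which the shock distribution is unknown. Sorting the dyads by their shocks produces a uniformly random ordering, and a function of that ordering bounds the test statistic. The simulated statistics are the same function of other uniformly random orderings, so coverage follows by counting. The proof uses neither the shock distribution function nor any quoted result, and it shows that exchangeable shocks suffice. The same count gives the parametric coverage theorems. We also derive the pathwise identification theorem from the strong law for coin tossing, without limit theory for exchangeable arrays.

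## 1 Introduction

When the value of a link depends on other links, one shock can affect a whole network. There may be many equilibria, and the researcher often sees just one. Gao and Li (2026), henceforth GL, show that finite-sample inference is nevertheless possible in the model

$$Y_{ij}=\mathbf 1\{\varepsilon_{ij}\le Z_{ij}'\beta_0+X_{ij}'\gamma_0\},$$

where $Z_{ij}$ is exogenous, $X_{ij}$ is a statistic of the realized network, and the shocks $\varepsilon_{ij}$ are i.i.d. with distribution function $F$.

We take as their main result Theorem 2, which gives coverage for unknown and unrestricted $F$. The proofs of their other coverage theorems refer back to it. Its proof has three parts:

1. A sandwich inequality bounds the test statistic by a function of the shocks.
2. A randomized distributional transform and its generalized inverse relate that function to one computed from uniform variables.
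3. A rank argument handles the simulated critical value.

This paper removes the second part, which contains all the analysis. For any threshold $c$, the dyads with shocks at most $c$ come first when the dyads are sorted by their shocks. Hence only the sorted order matters, and by symmetry that order is uniformly random. The theorem becomes a statement about finitely many orderings, and the complete proof takes a few lines. It covers the same confidence set at the same level, for every network size and every $F$, with or without atoms. Independence of the shocks is not needed.

Our second simplification concerns GL's identification result, their Theorem 1. Their proof applies a strong law for dissociated exchangeable arrays to three averages, takes ratios, and establishes uniform convergence on quantile grids. If the dyads of a cell are instead listed in order of arrival, the relevant frequency is a running average of independent coin tosses. Pointwise convergence is then enough.

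GL's parametric Theorems 3 and 4 need no transform. We include them so that all four theorems are proved here, but that argument is theirs in our notation.

#### Related Literature

The model, the statistics and the sandwich inequality are due to GL, who attribute the bounding-by-$c$ technique to Gao and Wang (2026). We know of no other proof of GL's theorems. Rosen and Ura (2025) and Li and Henry (2026) also obtain finite-sample inference by bounding an observed statistic with one that can be simulated.

The ideas we use are classical, and our contribution is to see that they suffice here. GL's simulated statistic is the multi-sample Smirnov statistic of Birnbaum and Hall (1960). It is well known that, without ties, this statistic depends only on ranks. Random tie-breaking is a standard device for rank tests (Hájek and Šidák, 1967), and Noether (1963) shows that the Kolmogorov test is conservative for discrete distributions. Lemma 1 below is the validity of the Monte Carlo test of Dwass (1957) and Barnard (1963). Its counting proof is also standard; see Harrison (2012) for a weighted version.

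The closest recent work we know is Bugni, Canay and Kim (2026). Building on Caughey et al. (2023), they validate two-sample permutation tests by comparison with an infeasible randomization test. Their Section 3.3 recalls the ordering argument for continuous data and explains that ties defeat it in their problem, where the reference distribution is computed from the tied sample. GL's reference draws have no ties, which is why sorting handles arbitrary $F$ here.

Section 2 sets up the model and treats identification. Section 3 states the coverage theorems, and Section 4 concludes. The Appendix contains the proofs.

## 2 Model and Identification

### 2.1 Model Setup and Assumptions

There are $n$ agents with characteristics $Z=(Z_1,\dots,Z_n)$. A *dyad* is an unordered pair $d=\{i,j\}$ of distinct agents. It has a link indicator $Y_d\in\{0,1\}$, an unobserved real shock $\varepsilon_d$, and an index

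$$\delta_d(\theta)=Z_d'\beta+X_d'\gamma,\qquad \theta=(\beta',\gamma')'\in\Theta.$$

Here $Z_d=w_n(Z_i,Z_j)$ and $X_d=\phi_d(Y,Z)$, for known functions $w_n$ (symmetric) and $\phi_d$. The data are $(Y,Z)$. GL make the following assumptions.

**Assumption 1 (Model).** There is a $\theta_0\in\Theta$ such that, almost surely, $Y_d=\mathbf 1\{\varepsilon_d\le\delta_d(\theta_0)\}$ for all $d$.

**Assumption 2 (IID Shocks).** The $\varepsilon_d$ are i.i.d. with an arbitrary distribution function $F$.

**Assumption 3 (Exogeneity).** The array $\varepsilon=(\varepsilon_d)$ is independent of $Z$.

Nothing is assumed about which equilibrium is selected.

Fix a finite partition of the support of $(Z_i,Z_j)$ into symmetric sets of positive probability, indexed by *types* $z$. The *cell* $D_z$ consists of the dyads of type $z$, and it is determined by $Z$. For a nonempty cell and a set $A$ of dyads, write

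$$\mu_z(A)=\frac{|A\cap D_z|}{|D_z|}.$$

### 2.2 The Bounding-by-$c$ Inclusions

For $c\in\mathbb R$, define three sets of dyads:

$$
\begin{aligned}
L_c(\theta)&=\{d:\ Y_d=1\text{ and }\delta_d(\theta)\le c\},\\
E_c&=\{d:\ \varepsilon_d\le c\},\\
H_c(\theta)&=\{d:\ Y_d=1\text{ or }\delta_d(\theta)<c\}.
\end{aligned}
$$

Their frequencies under $\mu_z$ are GL's $\hat p_L^{(n)}$, $\hat F_n$ and $\hat p_U^{(n)}$, respectively.

Under Assumption 1, a dyad in $L_c(\theta_0)$ has $\varepsilon_d\le\delta_d(\theta_0)\le c$. A dyad outside $H_c(\theta_0)$ has $\varepsilon_d>\delta_d(\theta_0)\ge c$. This proves GL's sandwich: almost surely,

$$L_c(\theta_0)\subseteq E_c\subseteq H_c(\theta_0)\qquad\text{for all }c\in\mathbb R.\tag{1}$$

We use the network model only through (1).

### 2.3 Identification under Large-Network Asymptotics

In this subsection only, there is an infinite sequence of agents with a shock for every pair, and Assumptions 2 and 3 apply to these infinite collections. For each $n$, the first $n$ agents form a network satisfying Assumption 1. These networks need not be nested. The partition stays fixed, and a superscript $(n)$ marks the network size.

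**Assumption 4 (Random Sampling).** The characteristics $Z_1,Z_2,\dots$ are i.i.d.

Every cell is then eventually nonempty almost surely, as the proof below shows, so we may define

$$p_L^\infty(z,c;\theta)=\limsup_{n}\mu_z^{(n)}\big(L_c^{(n)}(\theta)\big),\qquad p_U^\infty(z,c;\theta)=\liminf_{n}\mu_z^{(n)}\big(H_c^{(n)}(\theta)\big).$$

**Theorem 1 (GL, Theorem 1).** *Under Assumptions 1–4, almost surely,*

$$\max_z p_L^\infty(z,c;\theta_0)\ \le\ F(c)\ \le\ \min_z p_U^\infty(z,c;\theta_0)\qquad\text{for all }c\in\mathbb R.$$

Dropping the middle term gives GL's semiparametric restriction. Substituting a correctly specified parametric form for $F$ gives their parametric restriction.

## 3 Finite-Sample Inference in a Single Network

Fix $n$, a level $\alpha\in(0,1)$, and a number $B$ of simulations such that

$$k:=\lceil(1-\alpha)(B+1)\rceil\le B.$$

In this section $z$ ranges over the cells with at least $\underline m$ dyads, where $\underline m\ge1$ is chosen in advance. We assume there is such a cell. Otherwise GL set every statistic to zero, and coverage is trivial.

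Probabilities include the simulation draws, which are independent of the data given $Z$. Coverage depends only on the joint law of the data and the draws, so we may take the draws to be independent of $(Y,\varepsilon)$ given $Z$.

Both coverage proofs end with the same count.

**Lemma 1 (Counting).** *Let $S_0,\dots,S_B$ be i.i.d. with values in $[-\infty,\infty]$, and let $q$ be the $k$-th smallest of $S_1,\dots,S_B$. Then $\mathbb P(S_0>q)\le\alpha$.*

### 3.1 Semiparametric Confidence Sets

#### The Test Statistic and the Critical Value

GL's test statistic is

$$\widehat Q_n(\theta)=\sup_{c\in\mathbb R}\Big[\max_z\mu_z\big(L_c(\theta)\big)-\min_z\mu_z\big(H_c(\theta)\big)\Big]_+,$$

where $[x]_+=\max\{x,0\}$. To describe their critical value, let

$$r(A)=\max_z\mu_z(A)-\min_z\mu_z(A)\ \ge 0.$$

Draw independent uniform variables $U_d^b$ on $[0,1]$, for all dyads $d$ and $b=1,\dots,B$, and set

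$$R^{(b)}=\sup_{u\in[0,1]}r\big(\{d:U_d^b\le u\}\big).$$

Draws outside the retained cells do not affect $R^{(b)}$. The critical value $\hat q$ is the $k$-th smallest of $R^{(1)},\dots,R^{(B)}$.

#### The Confidence Set and its Validity

The confidence set is

$$\widehat{\mathcal C}^{\rm semi}_n=\{\theta\in\Theta:\widehat Q_n(\theta)\le\hat q\}.$$

Call the shocks *exchangeable given $Z$* if their conditional law is unchanged by every permutation of the dyads. Assumptions 2 and 3 imply this.

**Theorem 2 (Main Theorem).** *Suppose that Assumption 1 holds and that the shocks are exchangeable given $Z$. Then*

$$\mathbb P\big(\theta_0\in\widehat{\mathcal C}^{\rm semi}_n\mid Z\big)\ge1-\alpha.$$

*In particular, this holds under Assumptions 1–3, which is Theorem 2 of GL.*

**Remark 1 (Comparison of the Proofs).** GL introduce auxiliary uniforms $\nu_d$ and the transform

$$\widetilde U_d=F(\varepsilon_d^-)+\nu_d\big[F(\varepsilon_d)-F(\varepsilon_d^-)\big].$$

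They quote three facts: $\widetilde U_d$ is uniform; $F^{-1}(\widetilde U_d)=\varepsilon_d$ almost surely; and $F^{-1}(u)\le c$ if and only if $u\le F(c)$. They then pass through two intermediate statistics, a supremum over the range of $F$ and a supremum over $[0,1]$.

One could shorten this with the usual quantile coupling, which generates shocks as $F^{-1}(U)$. That route still needs the generalized inverse, the change of variables and independence. The sorting proof needs none of them, and its one intermediate statistic is a maximum over finitely many sets.

**Remark 2 (Dependent Shocks).** GL's Remark 1 accommodates a common shock by conditioning on it. Theorem 2 also covers shocks that are not conditionally i.i.d. For example, deal a fixed list of numbers, not all equal, to the dyads in uniformly random order. The sum of the shocks is constant, so their pairwise covariances are negative, which is impossible for a mixture of i.i.d. laws. Invariance under relabeling the *agents* is weaker than our hypothesis, and we make no claim about unobserved agent effects.

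### 3.2 Parametric and Improved Confidence Sets

Now suppose that $F=F(\cdot\,;\eta_0)$ belongs to a known parametric family, and write $\bar\theta=(\theta,\eta)$. For two families $A=(A_c)_{c\in\mathbb R}$ and $A'=(A'_c)_{c\in\mathbb R}$ of sets of dyads, define

$$\Psi_{\bar\theta}(A,A')=T_{Z,\bar\theta}\Big(\big([\mu_z(A_c)-F(c;\eta)]_+,\ [F(c;\eta)-\mu_z(A'_c)]_+\big)_{z,c}\Big).$$

Here $T_{Z,\bar\theta}$ is any measurable, coordinatewise nondecreasing scalar function whose choice depends only on $(Z,\bar\theta)$.

Draw independent arrays $\varepsilon^1,\dots,\varepsilon^B$ with i.i.d. entries from $F(\cdot\,;\eta)$, and let $E^b_c=\{d:\varepsilon_d^b\le c\}$. Let $\hat q^{\,T}(\bar\theta)$ be the $k$-th smallest of the values $\Psi_{\bar\theta}(E^b,E^b)$. The confidence set is

$$\widehat{\mathcal C}^{T}_n=\big\{\bar\theta:\ \Psi_{\bar\theta}\big(L(\theta),H(\theta)\big)\le\hat q^{\,T}(\bar\theta)\big\}.$$

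**Theorem 3 (GL, Theorems 3 and 4).** *Under Assumptions 1–3 with $F=F(\cdot\,;\eta_0)$, the true value $\bar\theta_0=(\theta_0,\eta_0)$ satisfies*

$$\mathbb P\big(\bar\theta_0\in\widehat{\mathcal C}^{T}_n\mid Z\big)\ge1-\alpha.$$

For general $T$ this is GL's Theorem 4, on which their constrained thresholding and Berk–Jones weighting rest. Their Theorem 3 is the case where $T$ is the supremum of all coordinates.

## 4 Conclusion

GL's semiparametric confidence set is valid because, at the true parameter, its observable bounds enclose initial segments of a uniformly random ordering of the dyads. This removes the shock distribution from the proof and weakens independence to exchangeability. Listing dyads by arrival similarly reduces the identification theorem to coin tossing.

## Appendix: Proofs

**Proof of Theorem 1.** We use Borel's strong law: the running averages of i.i.d. Bernoulli($p$) variables converge almost surely to $p$.

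Fix one of the finitely many types $z$. The disjoint dyads $\{1,2\},\{3,4\},\dots$ have type $z$ independently and with the same positive probability. So almost surely infinitely many dyads have type $z$. Condition on a covariate sequence for which this holds.

List the dyads of type $z$ as $d_1,d_2,\dots$, ordered by their larger member and then by their smaller member. The cell in the network of size $n$ consists of the first $m_n$ of them, where $m_n\to\infty$. Therefore

$$\mu_z^{(n)}\big(E_c^{(n)}\big)=\frac1{m_n}\sum_{t=1}^{m_n}\mathbf 1\{\varepsilon_{d_t}\le c\}.\tag{2}$$

By Assumptions 2 and 3, the summands are i.i.d. Bernoulli($F(c)$). Hence, almost surely, (2) converges to $F(c)$ at each of the countably many $c$ that are rational or are jumps of $F$.

At any other $c$, monotonicity places every limit point of (2) in $[F(a),F(b)]$ for all rationals $a<c<b$. Since $F$ is continuous at $c$, (2) converges to $F(c)$ there too, on the same event. Now apply $\mu_z^{(n)}$ to (1), and take the upper limit on the left and the lower limit on the right. ∎

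**Proof of Lemma 1.** Call an index $b\in\{0,\dots,B\}$ *high* if $S_b$ strictly exceeds at least $k$ of the other values. Then $S_0>q$ exactly when $0$ is high. Arrange the $B+1$ values in nondecreasing order. None of the first $k$ is high, so at most $B+1-k$ indices are high. By symmetry, all indices are high with the same probability. Taking expectations gives

$$(B+1)\,\mathbb P(S_0>q)\le B+1-k\le\alpha(B+1).\qquad∎$$

**Proof of Theorem 2.** Condition on $Z$. For an ordering $\pi$ of the dyads, define

$$\rho(\pi)=\max\{r(A):A\text{ is an initial segment of }\pi,\text{ possibly empty}\}.$$

Let $\pi_0$ list the dyads in increasing order of $\varepsilon_d$, with ties broken uniformly at random, independently of the simulation draws. For $b\ge1$, let $\pi_b$ list them in increasing order of $U_d^b$. The orderings $\pi_0,\dots,\pi_B$ are independent. Each is uniformly distributed, because permuting the dyads leaves its law unchanged and can carry any ordering to any other.

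Almost surely $U^b$ has no ties, so the nonempty sets $\{d:U_d^b\le u\}$ are exactly the nonempty initial segments of $\pi_b$. Since $r(\varnothing)=0$, this gives $R^{(b)}=\rho(\pi_b)$.

Each $E_c$ is an initial segment of $\pi_0$, however the ties were broken. So (1) gives

$$\widehat Q_n(\theta_0)\le\sup_c r(E_c)\le\rho(\pi_0).$$

Noncoverage therefore implies $\rho(\pi_0)>\hat q$. By Lemma 1 with $S_b=\rho(\pi_b)$, this has probability at most $\alpha$. ∎

**Proof of Theorem 3.** Condition on $Z$, and write $\Psi=\Psi_{\bar\theta_0}$ and $E^0=E$. At $\bar\theta_0$, the true and simulated shock arrays are i.i.d., and hence so are the variables $S_b=\Psi(E^b,E^b)$, $b=0,\dots,B$. Under inclusion, $\Psi$ is nondecreasing in its first argument and nonincreasing in its second. Thus (1) gives $\Psi\big(L(\theta_0),H(\theta_0)\big)\le S_0$. Noncoverage implies $S_0>\hat q^{\,T}(\bar\theta_0)$, and Lemma 1 applies. ∎
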